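# Verifying Asynchronous Interactions without Bound Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a bounded test that accepts exactly those systems of communicating automata which are safe and existentially $k$-bounded. A system is safe if every pending message can still be received and every waiting automaton can still move. Lange and Yoshida proved that $k$-multiparty compatibility implies safety for deterministic point-to-point automata without mixed states, under two bound-independence hypotheses. We remove all these restrictions by replacing their $k$-exhaustivity with *joint $k$-exhaustivity*. The new test accepts every system covered by their theorem, and it is PSPACE-complete for $k$ in unary. It also works modulo commuting transitions of a single automaton, and so accepts some systems that are not existentially bounded in the usual sense. Finally, for existentially $k$-bounded systems, we show that deciding whether a recognisable set of configurations always remains reachable is PSPACE-complete, while a conditional form of this question is undecidable.

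## 1 Introduction

Finite automata that exchange messages through unbounded FIFO queues are a standard model of protocols. Their correctness is undecidable [7], so tools based on session types check sufficient conditions such as multiparty compatibility [9]. Lange and Yoshida [18] introduced an asynchronous condition of this kind, *$k$-multiparty compatibility* ($k$-MC). It asks that the system be safe when queues have capacity $k$ (*$k$-safety*), and that the other participants can always unblock a blocked sender (*$k$-exhaustivity*).

Their main theorem [18, Theorem 1] states that $k$-MC implies safety with unbounded queues, provided that:

- the automata are deterministic and no state offers both sends and receives;
- communication is point-to-point;
- the capacity never blocks only part of a choice between sends ($k$-OBI);
- no automaton ever has two enabled receives (IBI).

The last condition concerns the unbounded semantics and is only approximated in [18]. Mixed states, commuting races and mailboxes are left there as future work.

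**Example 1.** Two producers $\mathtt p,\mathtt q$ stream data to a logger $\mathtt l$, which may interrupt $\mathtt p$. Queue $\mathtt{pl}$ goes from $\mathtt p$ to $\mathtt l$, and so on. All automata start in state 0.

- $M_{\mathtt p}$: $0\xrightarrow{\mathtt{lp}?stop}1\xrightarrow{\mathtt{pl}!bye}2$, with a loop $\mathtt{pl}!log$ at 0.
- $M_{\mathtt q}$: one state, with a loop $\mathtt{ql}!log$.
- $M_{\mathtt l}$: $0\xrightarrow{\mathtt{lp}!stop}1\xrightarrow{\mathtt{pl}?bye}2$, with loops $\mathtt{pl}?log$ at 0 and 1, and loops $\mathtt{ql}?log$ at every state.

This system is safe and has infinitely many reachable configurations. It has mixed states and violates IBI, so the theorem of [18] does not apply for any $k$. Our test accepts it with $k=1$.

We replace $k$-exhaustivity, $k$-OBI and IBI by one condition, *joint $k$-exhaustivity*. Several participants may commit together to a sequence of actions, and the rest of the system must then be able to let one of them start. For arbitrary automata and arbitrary sharing of queues, we prove (Theorem 1):

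$$k\text{-safe and jointly }k\text{-exhaustive}\iff\text{safe and existentially }k\text{-bounded}.$$

The new condition quantifies over unbounded executions. Even so, it can be decided in polynomial space for unary $k$, with no promise about the input (Theorem 2). Both theorems hold modulo any independence relation satisfying the usual diamond conditions.

Existentially bounded systems are known to have decidable model checking for properties of individual executions [4, 5, 15]. Safety is a different kind of property: *every* execution must have *some* good continuation. We decide all such properties with a recognisable target on existentially $k$-bounded systems (Theorem 3). Adding a condition on the starting control state makes the question undecidable (Theorem 4).

**Synopsis.** § 2 fixes the model. § 3 presents the test, its exactness and its complexity. § 4 treats existentially bounded systems that may leave messages unread. Related work and conclusions follow in § 5 and § 6. All proofs are in the appendices.

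## 2 Communicating Automata and Independence

Let $\mathcal P$, $\mathcal C$ and $\Sigma$ be finite sets of participants, queues and messages. An *action* is a send $c!a$ or a receive $c?a$, where $c\in\mathcal C$ and $a\in\Sigma$.

**Definition 1 (System).** A system $S$ has, for each $p\in\mathcal P$, a finite automaton $M_p=(Q_p,q_{0p},\delta_p)$ with transitions labelled by actions. A *configuration* $(\vec q;\vec w)$ gives a state $q_p$ for each participant and a word $w_c$ for each queue. The initial configuration $s_0$ consists of the initial states and empty queues. A transition labelled $c!a$ appends $a$ to $w_c$. A transition labelled $c?a$ requires $a$ at the head of $w_c$ and removes it.

A state is *final* if no transition leaves it. Otherwise it is *sending*, *receiving* or *mixed*, according to whether it offers only sends, only receives or both. Automata may be nondeterministic and may use any queue, so mailboxes are included. A system is *point-to-point* if its queues are pairs $pq$ with $p\ne q$, written only by $p$ and read only by $q$.

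Each transition has a name, called an *event*. Transitions with the same name must belong to the same automaton, carry the same action and have distinct source states. One may always name each transition by itself; in the examples we name it by its action. An event $e$ of $p$ thus acts on $Q_p$ as a partial function $q\mapsto q\cdot e$.

We write $s\xrightarrow{\phi}t$ if the word of events $\phi$ is executable from $s$ and leads to $t$. We write $s\xrightarrow{\phi}_k t$, and call the run *$k$-bounded*, if no queue along it holds more than $k$ messages. Throughout, $k\ge1$. An event $e$ is *$k$-enabled* at $s$ if $s\xrightarrow{e}_k$. An *execution* is a word executable from $s_0$. The set $RS_k(S)$ consists of the configurations reached by $k$-bounded executions.

**Definition 2 ($k$-Safety [18]).** $S$ is *$k$-safe* if the following hold at every $s=(\vec q;\vec w)\in RS_k(S)$.

- **(ER)** *Eventual reception:* if $w_c\neq\epsilon$, some $k$-bounded run from $s$ contains a receive from $c$.
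- **(PG)** *Progress:* if $q_p$ is receiving, some $k$-bounded run from $s$ contains an event of $p$.

$S$ is *safe* if the same holds with $k=\infty$.

The next definition follows the theory of traces and asynchronous transition systems [2, 10].

**Definition 3 (Independence).** An *independence relation* is a symmetric relation $I$ on events such that, whenever $e\mathrel I f$:

1. $e$ and $f$ are not two sends to the same queue, nor two receives from the same queue;
2. if both belong to $p$, then for all $q\in Q_p$ the states $q\cdot ef$ and $q\cdot fe$ are equal or both undefined, and they are defined whenever $q\cdot e$ and $q\cdot f$ both are.

Condition 1 makes $I$ irreflexive. The *standard* relation $I_0$ consists of the pairs that satisfy condition 1 and belong to different participants, as in [12]. Since the conditions concern one pair at a time, there is also a largest independence relation, computable in polynomial time.

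**From now on, $I$ is an arbitrary fixed independence relation.** We write $\alpha\mathrel I\phi$ if every event of $\alpha$ is independent of every event of $\phi$. We write $\phi\sim\psi$ if the two words differ by swaps of adjacent independent events; the intermediate words need not be executable. Let $\mathit{init}(\phi)$ be the set of events with which some word equivalent to $\phi$ begins. Thus $e\in\mathit{init}(\phi)$ iff $\phi=\phi_1e\phi_2$ with $e\mathrel I\phi_1$.

Let $\mathit{snd}_c(\alpha)$ and $\mathit{rcv}_c(\alpha)$ count the sends and receives on $c$ in $\alpha$. Omitting $c$ gives the corresponding vectors. For $m\in(\mathbb N\cup\{\infty\})^{\mathcal C}$, put

$$\mathit{load}^m_c(\alpha)=\min\{\mathit{snd}_c(\alpha),m_c\}-\mathit{rcv}_c(\alpha).$$

**Definition 4 (Existential boundedness).** An execution $\phi$ is *$(k,m)$-bounded* if $\mathit{load}^m_c(\alpha)\le k$ for all queues $c$ and all prefixes $\alpha$ of $\phi$. It is *$k$-match-bounded* if it is $(k,\mathit{rcv}(\phi))$-bounded. $S$ is *$\exists$-$k$-bounded* if every execution is equivalent to a $k$-match-bounded execution.

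Note that $(k,\infty)$-bounded means $k$-bounded. Lowering $m$ preserves $(k,m)$-boundedness, and adding 1 to every component of $m$ raises each load by at most 1.

For point-to-point systems with $I=I_0$, Definition 4 is that of Kuske and Muscholl [17], as used in [18]. Example 1 is $\exists$-1-bounded in this sense: postpone each action of a producer until the logger needs it, or to the end. A larger $I$ admits more systems.

**Example 2.** Let $M_{\mathtt p}$ be the interleaving product of a sender $(\mathtt{pq}!a)^*\,\mathtt{pq}!end$ and a receiver $(\mathtt{qp}?a)^*\,\mathtt{qp}?end$. Define $M_{\mathtt q}$ symmetrically. This full-duplex system is safe.

For $I_0$ it is not $\exists$-$k$-bounded for any $k$. Indeed, let each participant send $k+1$ messages and then receive $k+1$. In every rescheduling, whoever receives first has already sent $k+1$ matched messages that are still pending.

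In the largest independence relation, all sends are independent of all receives. Each matched send can then be placed immediately before its receive, so the system is $\exists$-1-bounded.

## 3 Exact Bounded Compatibility

### 3.1 Joint Multiparty Compatibility

We first recall the hypotheses of [18]. A system of *communicating session automata* (CSA) is point-to-point and deterministic, and has no mixed states. Such a system is:

- *$k$-exhaustive* if, for every $s\in RS_k(S)$ and every send $e$ leaving the current state of a participant $p$, there is $\alpha$ without events of $p$ such that $s\xrightarrow{\alpha e}_k$;
- *$k$-OBI* if, at every $s\in RS_k(S)$, a participant with one $k$-enabled send has all the sends of its current state $k$-enabled;
- *IBI* if no participant has two distinct enabled receives at a reachable configuration.

It is *$k$-MC* if it is $k$-safe and $k$-exhaustive.

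**Definition 5 (Joint $k$-exhaustivity).** $S$ is *jointly $k$-exhaustive* if, for every $s\in RS_k(S)$ and every nonempty $\phi$ executable from $s$ with unbounded queues,

$$\exists\alpha\ \ \exists e\in\mathit{init}(\phi):\qquad \alpha\mathrel I\phi\quad\text{and}\quad s\xrightarrow{\alpha e}_k .$$

A pair $(s,\phi)$ violating this requirement is a *jam*. $S$ is *jointly $k$-MC* if it is $k$-safe and jointly $k$-exhaustive.

For CSA and $I_0$, restricting $\phi$ to a single send gives $k$-exhaustivity. Some strengthening of that condition is unavoidable, even for systems known to be $\exists$-$k$-bounded, as a simplified form of [18, Figure 2] shows.

**Example 3.** Take $I=I_0$ and

$$M_{\mathtt p}:\ \mathtt{pq}!a\cdot\mathtt{pq}!a\cdot\mathtt{pr}!b,\qquad M_{\mathtt r}:\ \mathtt{pr}?b\cdot\mathtt{rq}!d,\qquad M_{\mathtt q}:\ (\mathtt{pq}?a\cdot\mathtt{pq}?a\cdot\mathtt{rq}?d)+\mathtt{rq}?d .$$

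Capacity 1 forces $\mathtt q$ into its first branch. The system is 1-MC, 1-OBI and $\exists$-1-bounded. It is unsafe, since the second branch abandons both copies of $a$.

Definition 5 detects this. Let $s$ be reached by $\mathtt{pq}!a$, and let $\phi=\mathtt{pq}!a\cdot\mathtt{pr}!b\cdot\mathtt{pr}?b\cdot\mathtt{rq}!d\cdot\mathtt{rq}?d$. All participants occur in $\phi$, so $\alpha$ must be empty. No event of $\mathit{init}(\phi)=\{\mathtt{pq}!a,\mathtt{pr}?b,\mathtt{rq}?d\}$ is 1-enabled at $s$. Hence $(s,\phi)$ is a jam.

Call an execution $\phi$ *$k$-covered* if it extends to an execution $\phi\chi$ that is equivalent to a $k$-bounded execution.

**Lemma 1.** *$S$ is jointly $k$-exhaustive iff all its executions are $k$-covered.*

**Theorem 1.** *Let $S$ be any system, with any independence relation.*

1. *If $S$ is jointly $k$-exhaustive, then it is $\exists$-$k$-bounded, and it is safe iff it is $k$-safe.*
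2. *$S$ is jointly $k$-MC iff it is safe and $\exists$-$k$-bounded.*

**Proposition 1.** *A system of CSA that is $k$-OBI, IBI and $k$-exhaustive is jointly $k$-exhaustive for every $I\supseteq I_0$.*

Theorem 1 therefore implies [18, Theorem 1]. Examples 1 and 2 show that it covers strictly more systems.

### 3.2 Deciding Joint Compatibility

The word $\phi$ in a jam may exceed the bound $k$. To search for it, we use a finite semantics that discards excess messages but always knows the head of each queue.

**Definition 6 (Window system).** The states of $W_k$ are triples $(\vec q;\vec w;F)$, where $|w_c|\le k+1$ for all $c$, and $F\subseteq\mathcal C$ is the set of *overflowed* queues. The initial state is $(s_0;\emptyset)$. Events act on $\vec q$ as in $S$, and on queues as follows.

- A send $c!a$ appends $a$ if $c\notin F$ and $|w_c|\le k$. Otherwise it discards $a$ and adds $c$ to $F$.
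- A receive $c?a$ requires $w_c=aw'$, with $w'\ne\epsilon$ if $c\in F$. It replaces $w_c$ by $w'$.

**Lemma 2.**

1. *Suppose that $\phi$ leads from the initial state of $W_k$ to $(\vec q;\vec w;F)$, discarding the word $d_c$ on each queue $c$. Then $\phi$ is an execution leading to $(\vec q;(w_cd_c)_c)$, and $w_c$ has the same head as $w_cd_c$. Moreover, $c\in F$ iff queue $c$ holds more than $k+1$ messages at some point of this execution.*
2. *An execution $\phi$ is a run of $W_k$ iff it is $(k+1,\mathit{rcv}(\phi)+1)$-bounded. In particular, every $k$-match-bounded execution is a run of $W_k$.*

In general $W_k$ misses some executions. It does, however, see a shortest jam up to its last event.

**Lemma 3.** *If $S$ has a jam, then it has a jam $(s,\phi e)$ such that $\phi$ is a run of $W_k$ from $(s;\emptyset)$.*

**Theorem 2.** *Given $S$, $I$, and $k$ in unary, joint $k$-exhaustivity and joint $k$-MC are both PSPACE-complete. Hardness holds for CSA with $k=1$ and $I=I_0$. For $I=I_0$ and fixed $k$, $|\mathcal P|$ and $|\mathcal C|$, both are decidable in polynomial time.*

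## 4 Existentially Bounded Automata without Eventual Reception

A system that abandons messages need not be jointly exhaustive. One may still wish to check progress, or eventual reception on selected queues.

**Definition 7 (Home space).** A set $Y$ of configurations is a *home space* if every reachable configuration can reach $Y$. It is *recognisable* if it is given by a Boolean formula over atoms "$q_p=q$" and "$w_c\in L$", with each $L$ given by a nondeterministic finite automaton.

Each property below holds exactly when the corresponding recognisable set is a home space.

| Property | Set $Y$ |
|---|---|
| Eventual reception on $c$ | $c$ is empty, or a receive from $c$ is enabled |
| Progress of $p$ | $q_p$ is not receiving, or an event of $p$ is enabled |
| Stable property [18] | all queues are empty |
| Termination is always possible | all states are final and all queues are empty |

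**Theorem 3.** *Let $S$ and $I$ be given, with $k$ in unary.*

1. *Whether $S$ is $\exists$-$k$-bounded is decidable in PSPACE.*
2. *For $\exists$-$k$-bounded systems, deciding whether a given recognisable set is a home space is PSPACE-complete.*

Part 1 adapts known arguments [6, 15] to our setting. Part 2 is the main content. Its proof shows that every failure has a witness in $W_k$ whose overflowed queues can never be read again.

**Corollary 1.**

1. *For unary $k$, one can decide in PSPACE whether a system of CSA is simultaneously $k$-OBI, IBI and $k$-MC.*
2. *For unary $k$, one can decide in PSPACE whether a system both is $\exists$-$k$-bounded and has the stable property.*
3. *Safety is decidable for systems promised to be $\exists$-$k$-bounded for some unknown $k$.*

So the premises of [18, Theorem 1] can be checked together without approximating IBI.

Theorem 3 uses the fact that a configuration which cannot reach $Y$ passes this defect to all its successors. Without this, decidability fails.

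**Theorem 4.** *Given a system and control states $\vec q,\vec q\,'$, it is undecidable whether every reachable configuration with control state $\vec q$ can reach one with control state $\vec q\,'$. This holds even for point-to-point systems of three automata that are jointly 1-MC for $I_0$.*

## 5 Related Work

**Theory of communicating automata.** Lohrey and Muscholl [19] characterise existential bounds by adding edges from receives to later sends. Lemma 7 uses these edges. Genest, Kuske and Muscholl [15] show that existential $k$-boundedness is PSPACE-complete under a promise of deadlock-freedom. Bollig et al. [4] and Di Giusto et al. [11] decide membership and model checking for related classes through logic and tree-width. Their specifications, like those of [5], describe individual message sequence charts and do not quantify over continuations.

Searching for a shortest violation, as in Lemma 3 and Theorem 3(1), follows Bouajjani et al. [6]. Di Giusto, Germerie Guizouarn and Lozes [12] use that method with shared queues. They decide regular invariants of greedy systems by running automata over unmatched messages, a device we reuse in Theorem 3(2). Their notion of progress is such an invariant and differs from (PG). Delpy, Muscholl and Sutre [8] obtain PSPACE procedures for mailbox systems with unbounded rounds; like them, we mark sends as matched or unmatched. Farzan and Vandikas [13] use commutativity to simplify proofs of assertions about existentially bounded programs. We know of no earlier decision procedure for (ER) and (PG) on all existentially $k$-bounded systems.

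**Multiparty compatibility and session types.** The closest work is [18]. Its appendix proves that executions are $k$-covered, in our terminology, for $k$-exhaustive CSA that satisfy $k$-OBI and IBI. Under these two hypotheses, its results also yield an equivalence like Theorem 1(2). We add an exact and decidable criterion for coverage that needs no hypothesis on the system. Recent type systems allow asynchronous mixed choice [1, 3]. They derive guarantees from a global type, whereas our test takes only the automata.

## 6 Conclusions

Joint $k$-multiparty compatibility characterises the safe, existentially $k$-bounded systems, and has the same worst-case complexity class as $k$-MC. It allows races, mixed states, nondeterminism, shared queues and commuting local transitions.

Two limits remain. The test rejects safe systems whose queues must grow without bound under every schedule, such as the first system of [18, Figure 3]. We have also not implemented it, nor adapted the partial order reduction of [18] to it.

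## A Preliminaries for the Proofs

We identify the $i$-th occurrence of an event in a word with its $i$-th occurrence in any equivalent word. We use the standard fact [10] that two words are equivalent iff they have the same occurrences and order every dependent pair in the same way. By Definition 3(1), equivalent words have the same sequence of sends, and the same sequence of receives, on each queue. By Definition 3(2), they induce the same partial function on control states.

**Lemma 4.**

1. *Equivalent words that are both executable from $s$ lead to the same configuration.*
2. *A word equivalent to an execution is itself an execution iff $\mathit{rcv}(\alpha)\le\mathit{snd}(\alpha)$ for each of its prefixes $\alpha$.*
3. *If $\alpha\mathrel I\phi$ and both are executable from $s$, then so are $\alpha\phi$ and $\phi\alpha$.*
4. *If $\phi$ and $e\in\mathit{init}(\phi)$ are both executable from $s$, then so is some word $e\phi'\sim\phi$.*

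*Proof.* (1) The final control state and the sequences of sends and receives on each queue are the same.

(2) The automata can follow the word, and the $i$-th receive on each queue names the message of the $i$-th send. So the only possible obstacle is a receive from an empty queue.

(3) Let $e\mathrel I f$ be enabled at $s$. The automata allow $ef$ and $fe$, by Definition 3(2) or because the participants differ. If $f$ receives from $c$, then $e$ does not, so $e$ leaves the head of $c$ in place. The symmetric statement holds too. Thus $ef$ and $fe$ are executable, and by (1) they meet. Filling an $|\alpha|\times|\phi|$ grid with such squares proves the claim.

(4) Write $\phi=\phi_1e\phi_2$ with $e\mathrel I\phi_1$. By (3) and (1), $e\phi_1$ is executable and leads to the same configuration as $\phi_1e$. Take $\phi'=\phi_1\phi_2$. ∎

**Lemma 5.** *Let $\phi\chi$ and $\psi$ be equivalent executions.*

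1. *If $\phi$ and $\psi$ are $(k,m)$-bounded, then $\phi\chi'$ is a $(k,m)$-bounded execution for some $\chi'\sim\chi$.*
2. *If $\psi$ is $k$-match-bounded, then $\phi$ is equivalent to a $k$-match-bounded execution.*

*Proof.* Let $\phi'$ and $\chi'$ be the subwords of $\psi$ formed by the occurrences from $\phi$ and from $\chi$, respectively. Then $\phi'\sim\phi$ and $\chi'\sim\chi$.

Let $A$ be the set of occurrences in $\phi$, and let $B$ be the set of occurrences in some prefix of $\psi$. Each of these sets contains an initial segment of the sends on $c$. Hence

$$\mathit{snd}_c(A\cup B)=\max\{\mathit{snd}_c(A),\mathit{snd}_c(B)\},\qquad \mathit{snd}_c(A\cap B)=\min\{\mathit{snd}_c(A),\mathit{snd}_c(B)\},$$

and likewise for receives. In particular, both $A\cup B$ and $A\cap B$ satisfy $\mathit{rcv}\le\mathit{snd}$.

(1) A prefix of $\phi\chi'$ either is a prefix of $\phi$ or has the form $A\cup B$. So $\phi\chi'$ is an execution by Lemma 4(2). The formulas above give

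$$\mathit{load}^m_c(A\cup B)\le\max\{\mathit{load}^m_c(A),\mathit{load}^m_c(B)\}\le k.$$

(2) Each prefix of $\phi'$ has the form $A\cap B$, so $\phi'$ is an execution. Put $n=\mathit{rcv}(A)$. If $\mathit{rcv}_c(A)\le\mathit{rcv}_c(B)$, then $\mathit{load}^n_c(A\cap B)\le0$. Otherwise,

$$\mathit{load}^n_c(A\cap B)\le\min\{\mathit{snd}_c(B),\mathit{rcv}_c(\psi)\}-\mathit{rcv}_c(B)\le k.\qquad∎$$

## B Proofs for Section 3

### B.1 Soundness and completeness

**Lemma 6.** *Suppose $s_0\xrightarrow{\rho}_k s$, and let $\phi$ be executable from $s$.*

1. *If $\rho\phi$ is $k$-covered, then there are $\chi$ and $\psi\sim\phi\chi$ with $s\xrightarrow{\psi}_k$. Moreover, $(s,\phi)$ is not a jam.*
2. *If no jam has a word of length at most $|\phi|$, then $\rho\phi$ is $k$-covered.*

*Proof.* (1) Let the execution $\rho\phi\chi$ be equivalent to a $k$-bounded one. Lemma 5(1), applied to the prefix $\rho$ with $m=\infty$, gives $\psi$.

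If $\phi\ne\epsilon$, write $\psi=\alpha e\beta$, where $e$ is the first occurrence that comes from $\phi$. Every occurrence in $\alpha$ has overtaken all of $\phi$, so $\alpha\mathrel I\phi$. Also, $e$ has overtaken everything before it in $\phi$, so $e\in\mathit{init}(\phi)$. Thus $(s,\phi)$ is not a jam.

(2) We use induction on $|\phi|$, for all $\rho$ at once. The empty case is immediate. Otherwise $(s,\phi)$ is not a jam, so there are $\alpha\mathrel I\phi$ and $e\in\mathit{init}(\phi)$ such that $\rho\alpha e$ is a $k$-bounded execution. By Lemma 4(3) and (4), there are equivalent executions

$$\rho\phi\alpha\ \sim\ \rho\alpha\phi\ \sim\ \rho\alpha e\phi',\qquad |\phi'|=|\phi|-1.$$

The last is $k$-covered by induction. All three reach the same configuration, so the same extension covers $\rho\phi\alpha$. Hence $\rho\phi$ is $k$-covered. ∎

**Proof of Lemma 1.** If there is no jam, apply Lemma 6(2) with $\rho=\epsilon$. The converse is Lemma 6(1). ∎

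An *infinite execution* is an infinite word all of whose finite prefixes are executions. Its send and receive counts may be $\infty$.

**Lemma 7.** *Let $S$ be $\exists$-$k$-bounded, let $\pi$ be a finite or infinite execution, and put $m=\mathit{rcv}(\pi)$. Every finite prefix $\phi$ of $\pi$ extends to an execution $\phi\chi$ equivalent to an execution $\psi$ that is both $(k,m)$-bounded and $k$-match-bounded. If $\mathit{snd}(\pi)=\mathit{rcv}(\pi)$, then $\psi$ can be taken $k$-bounded.*

*Proof.* Form a graph on the occurrences of $\pi$, with edges:

- (a) from each occurrence to every later occurrence dependent on it;
- (b) from the $i$-th send on $c$ to the $i$-th receive on $c$, for $i\le m_c$;
- (c) from the $i$-th receive on $c$ to the $(i+k)$-th send on $c$, for $i+k\le m_c$.

*The graph is acyclic.* Suppose it has a cycle. Choose a finite prefix of $\pi$ that contains the cycle and, for each edge (c) on it, the corresponding $(i+k)$-th receive. This prefix is equivalent to a $k$-match-bounded execution, which respects edges (a) and (b). It also respects the edges (c) on the cycle: the $(i+k)$-th send is matched, so at least $i$ receives must precede it. A linear order cannot respect a cycle.

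*Each vertex has finitely many ancestors.* In-degrees are finite. If some vertex had infinitely many ancestors, König's lemma would give a path $x_0\leftarrow x_1\leftarrow\cdots$ of distinct vertices. Infinitely many of them carry the same event. Fix one such $x_i$. Only finitely many occurrences precede it in $\pi$, so some $x_j$ with $j>i$ carries the same event and comes later in $\pi$. Since $I$ is irreflexive, there is an edge $x_i\to x_j$ of type (a). This closes a cycle.

Let $B$ be the finite set consisting of the occurrences of $\phi$ and their ancestors. Let $\phi\chi$ list $B$ in the order of $\pi$, and let $\psi$ list $B$ in a topological order of the graph. Both respect (a), so $\phi\chi\sim\psi$.

Take a finite prefix $\theta$ of $\pi$ containing $B$, and let $\gamma$ be its subword outside $B$. As $B$ is closed under predecessors, $\phi\chi\gamma$ and $\psi\gamma$ respect (a) and (b). They are therefore equivalent to $\theta$, and they are executions by Lemma 4(2). So $\phi\chi$ and $\psi$ are executions.

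Consider a prefix $\alpha$ of $\psi$ with $j=\min\{\mathit{snd}_c(\alpha),m_c\}>k$. By (c), it contains the $(j-k)$-th receive on $c$. Hence $\psi$ is $(k,m)$-bounded. It is $k$-match-bounded because $\mathit{rcv}(\psi)\le m$. If $\mathit{snd}(\pi)=m$, then $\mathit{snd}(\psi)\le m$, so the loads are the actual queue lengths. ∎

**Proof of Theorem 1.** (1) By Lemma 1, every execution is $k$-covered. A $k$-bounded execution is $k$-match-bounded, so Lemma 5(2) shows that $S$ is $\exists$-$k$-bounded.

Suppose $S$ is $k$-safe, and let $s$ be reachable. Coverage and Lemma 4(1) give $s\xrightarrow{\chi}t$ with $t\in RS_k(S)$. If $c$ is nonempty at $s$, then either $\chi$ receives from $c$, or $c$ is still nonempty at $t$ and $k$-safety supplies a receive. If $p$ is in a receiving state at $s$, then either $p$ moves in $\chi$, or it is in the same state at $t$ and $k$-safety supplies a move. So $S$ is safe.

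Conversely, suppose $S$ is safe, and let $s\in RS_k(S)$. An event required by (ER) or (PG) occurs in some $\phi$ executable from $s$. By Lemma 6(1), a $k$-bounded run from $s$ contains all events of $\phi$. So $S$ is $k$-safe.

(2) The forward implication follows from (1). For the converse, let $S$ be safe and $\exists$-$k$-bounded, and let $\phi$ be an execution.

By finitely many applications of (ER), any execution can be extended so that all messages pending at its end are received. Repeating this from $\phi$ gives a finite or infinite execution $\pi$ with $\mathit{snd}(\pi)=\mathit{rcv}(\pi)$. By Lemma 7, $\phi$ is $k$-covered. Thus $S$ is jointly $k$-exhaustive by Lemma 1, and $k$-safe by (1). ∎

**Proof of Proposition 1.** Enlarging $I$ preserves coverage, so by Lemma 1 we may assume $I=I_0$. Let $s\in RS_k(S)$, and let $\phi$ be executable from $s$, with first event $e$. If $e$ is a receive, it is $k$-enabled and we are done.

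Otherwise, $k$-exhaustivity gives $s\xrightarrow{\beta e}_k$. Let $f$ be the first event of $\beta e$ whose participant $r$ occurs in $\phi$. Let $\alpha$ be the prefix before $f$, leading to $t$. Then $\alpha\mathrel I\phi$, so $\phi$ is executable from $t$ by Lemma 4(3).

Let $g$ be the first event of $r$ in $\phi$. Then $g\in\mathit{init}(\phi)$, and both $f$ and $g$ leave the state of $r$ at $t$.

- If that state is sending, then $g$ is $k$-enabled at $t$ by $k$-OBI, since $f$ is.
- If it is receiving, run $\phi$ from $t$ until just before $g$. Since $r$ has not moved, $f$ is still enabled. IBI and determinism give $f=g$.

In both cases $s\xrightarrow{\alpha g}_k$. ∎

### B.2 Decidability

**Proof of Lemma 2.** (1) This is an induction on $\phi$, with the additional invariants that $c\in F$ iff $d_c\neq\epsilon$, and that $c\in F$ implies $w_c\ne\epsilon$. Until the first discard on $c$, the word $w_c$ is the whole queue. That discard happens exactly when the real length first reaches $k+2$. Afterwards, sends extend $d_c$, and receives shorten $w_c$ without emptying it.

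(2) Number the messages on each queue from 1. Let $j_c$ be the number of the first message whose sending raises the length of $c$ to $k+2$, or $\infty$ if there is none. At that moment, $j_c-k-2$ messages have been received. The window stores only messages numbered below $j_c$, and it first refuses a receive on $c$ at message $j_c-1$. Hence $\phi$ is a run of $W_k$ iff $\mathit{rcv}_c(\phi)+1<j_c$ for all $c$.

It remains to show that, for finite $m$, the execution $\phi$ is $(k+1,m)$-bounded iff $m_c<j_c$ for all $c$. If $j_c\le m_c$, the load after send number $j_c$ is $k+2$. Conversely, suppose $\mathit{load}^m_c(\alpha)\ge k+2$ for a prefix $\alpha$, and put $i=\min\{\mathit{snd}_c(\alpha),m_c\}$. Just after send number $i$, the queue had length at least $i-\mathit{rcv}_c(\alpha)\ge k+2$. So $j_c\le i\le m_c$. ∎

**Proof of Lemma 3.** Choose a jam $(s,\phi e)$ whose word is as short as possible, and let $s_0\xrightarrow{\rho}_k s$. By Lemma 6(2), $\rho\phi$ is $k$-covered. By Lemma 5(2), it is equivalent to a $(k,m)$-bounded execution, where $m=\mathit{rcv}(\rho\phi)$.

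Since $\rho$ is also $(k,m)$-bounded, Lemma 5(1) gives $\phi'\sim\phi$ such that $\rho\phi'$ is a $k$-match-bounded execution. By Lemma 2, this is a run of $W_k$, and its prefix $\rho$ leads to $(s;\emptyset)$.

By Lemma 4(1), $\phi'e$ is executable from $s$. It has the same events and the same set $\mathit{init}$ as $\phi e$. Thus $(s,\phi'e)$ is a jam. ∎

**Proof of Theorem 2.** *Upper bounds.* The $k$-bounded configurations and the states of $W_k$ have polynomial size. By Savitch's theorem, reachability and non-reachability between them are in PSPACE. Enumerating configurations therefore decides $k$-safety in PSPACE. To find a jam, proceed as follows.

1. Guess $s\in RS_k(S)$.
2. Guess, event by event, a run $\phi$ of $W_k$ from $(s;\emptyset)$. Then guess an event $e$ enabled in $S$ after $\phi$. By Lemma 2(1), the last window state determines whether $e$ is enabled.
3. While reading $\phi e$, maintain its set of events $A$ and its set of initial events $B$. On reading $f$, add $f$ to $B$ if it is independent of every event in $A$, and then add $f$ to $A$.
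4. Check that no $k$-bounded run from $s$, using only events independent of all of $A$, reaches a configuration at which an event of $B$ is $k$-enabled.

This uses polynomial space. It succeeds only on jams, and by Lemma 3 it can succeed whenever a jam exists.

For $I_0$, we may replace $A$ by the sets of participants, queues written and queues read. The set $B$ has at most one event per participant. For fixed $k$, $|\mathcal P|$ and $|\mathcal C|$, all the graphs searched then have polynomial size.

*Lower bounds.* We reduce from acceptance by a deterministic linear bounded machine with $n\ge2$ cells. Assume that its head moves at each step and that it accepts only on cell 1.

Participant $p_i$ stores the symbol of cell $i$ and waits for a machine state from a neighbour. On receiving one, it updates the symbol and sends the next state to the appropriate neighbour; if the machine rejects, it terminates instead. Initially $p_1$ behaves as if it had received the initial state. On receiving the accepting state, $p_1$ sends $stop$ to $p_2$ and terminates. Each later $p_i$ forwards $stop$ and terminates, with $p_n$ forwarding it to a participant $z$. The only transition of $z$ receives $stop$.

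These automata are CSA, and at most one message is ever in transit. So all executions are 1-bounded, and the system is jointly 1-exhaustive. If the machine accepts, the unique maximal execution ends in final states with empty queues, and the system is 1-safe. Otherwise $z$ violates (PG). This proves hardness of joint 1-MC.

Now let $z$, after $stop$, send two messages to a participant with no transitions. If the machine accepts, the second send gives a jam. Otherwise all executions are still 1-bounded. Since PSPACE is closed under complement, joint 1-exhaustivity is PSPACE-hard. ∎

## C Proofs for Section 4

**Proof of Theorem 3(1).** Consider a factorised execution $\rho\phi$ with $\phi\ne\epsilon$, and put $m=\mathit{rcv}(\rho\phi)$. Call it *stuck* if $\rho$ is $(k,m)$-bounded, but there is no $e\in\mathit{init}(\phi)$ for which $\rho e$ is a $(k,m)$-bounded execution. We claim that $S$ fails to be $\exists$-$k$-bounded iff it has a stuck execution that is $(k+1)$-match-bounded.

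Suppose a stuck $\rho\phi$ were equivalent to a $(k,m)$-bounded execution. Lemma 5(1) would give a $(k,m)$-bounded execution $\rho\phi'$ with $\phi'\sim\phi$. The first event of $\phi'$ contradicts stuckness.

Conversely, take a shortest execution $\theta e$ with no $k$-match-bounded equivalent, and put $m=\mathit{rcv}(\theta e)$. By minimality and Lemma 4(1), we may assume that $\theta$ is $k$-match-bounded. Then $\theta e$ is $(k+1,m)$-bounded, since $m\le\mathit{rcv}(\theta)+1$ and the loads of the whole word are 0.

Among executions equivalent to $\theta e$, choose $\rho\phi$ with a longest possible $(k,m)$-bounded prefix $\rho$. Then $\phi\ne\epsilon$, and $\rho\phi$ is stuck by Lemma 4(4). By Lemma 5(1) with bound $k+1$, we may replace $\phi$ by an equivalent word so that $\rho\phi$ is $(k+1,m)$-bounded. It remains stuck, which proves the claim.

To find such an execution, guess it event by event, together with the end of $\rho$. Mark each send as matched or unmatched, with no matched send after an unmatched one on the same queue. Store the control state and the pending matched messages, at most $k+1$ per queue. Receives read from these stores, which must be empty at the end. Successful simulations correspond exactly to correctly marked $(k+1)$-match-bounded executions, and the store sizes are the loads $\mathit{load}^m_c$.

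Require these sizes to be at most $k$ during $\rho$, and record their values $n_c$ at its end. Recognise the first occurrences of events of $\mathit{init}(\phi)$ as in the proof of Theorem 2. Such an occurrence $e$, on queue $c$, is the first receive or the first send on $c$ in $\phi$. So $\rho e$ is a $(k,m)$-bounded execution exactly when:

- $e$ is a receive and $n_c>0$; or
- $e$ is a send, and either $n_c<k$ or this occurrence is unmatched.

Stuckness can therefore be checked in polynomial space. ∎

**Proof of Theorem 3(2).** For each atom "$w_c\in L$" of $Y$, let $W_k$ also record the relation that the discarded word $d_c$ induces on the states of the automaton for $L$. This changes no runs, and states still have polynomial size. By Lemma 2(1), the state reached by a run now determines whether the real configuration is in $Y$.

For $F\subseteq\mathcal C$, let $Y_F$ consist of $Y$ and all configurations that enable a receive from a queue in $F$. The window state also determines membership in $Y_F$. Call a reachable state $u$ with overflow set $F$ a *trap* if no run of $W_k$ from $u$, including the empty run, ends in $Y_F$. The existence of a trap is decidable in PSPACE. We show that a trap exists iff $Y$ is not a home space.

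*Suppose $u$ is a trap*, with overflow set $F$. Let $\phi$ lead to $u$ in $W_k$ and to $s$ in $S$. Assume that $s$ can reach $Y$, and take a shortest $\chi$ leading from $s$ to $Y_F$. By minimality, $\chi$ contains no receive from a queue in $F$.

Put $m=\mathit{rcv}(\phi\chi)+1$. Then $\phi$ is $(k+1,m)$-bounded:

- for $c\notin F$, the queue length never exceeded $k+1$;
- for $c\in F$, we have $m_c=\mathit{rcv}_c(\phi)+1$, and Lemma 2(2) applies.

Since $S$ is $\exists$-$k$-bounded, $\phi\chi$ is equivalent to a $(k+1,m)$-bounded execution. Lemma 5(1) gives a $(k+1,m)$-bounded execution $\phi\chi'$ with $\chi'\sim\chi$. By Lemma 2(2), $\chi'$ is a run of $W_k$ from $u$. By Lemma 4(1) it ends in $Y_F$, a contradiction. So $s$ cannot reach $Y$.

*Suppose $Y$ is not a home space.* Call a queue *dead* at a configuration if no run from that configuration receives from it. Among reachable configurations that cannot reach $Y$, choose $s$ with a maximal set $D$ of dead queues. Dead queues stay dead, and no descendant of $s$ can reach $Y$. Hence the set of dead queues is exactly $D$ at every descendant of $s$.

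Let $\phi$ lead to $s$. By serving the queues outside $D$ in turn, extend $\phi$ to an execution $\pi$ that receives infinitely often from each of them. If $D=\mathcal C$, take $\pi=\phi$.

Lemma 7 gives a $k$-match-bounded execution $\psi$ leading to a descendant $t$ of $s$. Along $\psi$, no queue outside $D$ holds more than $k$ messages, since $\mathit{rcv}_c(\pi)=\infty$ for these queues. By Lemma 2, $\psi$ leads in $W_k$ to a state $u$ with overflow set $F\subseteq D$. From $t$ one can neither reach $Y$ nor enable a receive from $F$. Every run from $u$ is executable from $t$, so $u$ is a trap.

*Hardness* follows from the first reduction in the proof of Theorem 2, with $Y$ stating that $z$ is in its final state. ∎

**Proof of Corollary 1.** (1) Take $I=I_0$. Check $k$-OBI and $k$-MC on the $k$-bounded configurations. Next check $\exists$-$k$-boundedness, which is necessary by Proposition 1 and Theorem 1(1). If it holds, every reachable configuration is reached by a run of $W_k$, whose last state determines the enabled events. So IBI can be checked on $W_k$.

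(2) Apply both parts of Theorem 3, with $Y$ stating that all queues are empty.

(3) Increase $k$ until the test of Theorem 3(1) succeeds. Then apply Theorems 1(2) and 2. ∎

**Proof of Theorem 4.** It is undecidable whether a nondeterministic one-way two-tape finite automaton $\mathcal A$ accepts all of $\Gamma^*\times\Gamma^*$ [14]. (Heußner et al. [16] use the same problem for a different question about queues.) We may assume that each transition of $\mathcal A$ reads one letter from one tape, and that no transition enters its initial state $\iota$.

Participants $\mathtt p$ and $\mathtt q$ each send an arbitrary word of $\Gamma^*\#$ to $\mathtt r$ and stop in a state $\mathit{end}$. The automaton of $\mathtt r$ contains $\mathcal A$, reading the two tapes from $\mathtt{pr}$ and $\mathtt{qr}$. It has further states $u_1,u_2,v,\mathit{yes},\mathit{no}$, and the following transitions for all $a\in\Gamma$:

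- from $u_1$ and from every state of $\mathcal A$: $\mathtt{pr}?a$ to $u_1$, and $\mathtt{pr}?\#$ to $u_2$;
- from $u_2$: $\mathtt{qr}?a$ to $u_2$, and $\mathtt{qr}?\#$ to $\mathit{no}$;
- from every accepting state of $\mathcal A$: $\mathtt{pr}?\#$ to $v$;
- from $v$: $\mathtt{qr}?a$ to $u_2$, and $\mathtt{qr}?\#$ to $\mathit{yes}$.

From every reachable configuration, the senders can finish and $\mathtt r$ can empty both queues and terminate. So the system is safe. It is $\exists$-1-bounded for $I_0$: place each matched send immediately before its receive, and all other sends at the end. By Theorem 1, it is jointly 1-MC.

The reachable configurations with control state $(\mathit{end},\mathit{end},\iota)$ are exactly those with queue contents $(x\#,y\#)$, for $x,y\in\Gamma^*$. Such a configuration can reach control state $(\mathit{end},\mathit{end},\mathit{yes})$ iff $\mathcal A$ accepts $(x,y)$. The property in the theorem therefore holds iff $\mathcal A$ is universal. ∎
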